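# Time order in adaptive density estimation of stationary mixing processes: exact thresholds and confidence levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation in $L^2$ of the marginal density of a stationary process on $[0,1]$ with $\beta_k\le(1+k)^{-(1+\theta)}$, $\theta>0$. Suppose that an estimator sees only the empirical measures of $B$ disjoint time intervals with lengths of order $n$, and fix $r\ge1$. We prove that such an estimator can reach the i.i.d. rate in expectation simultaneously over the Besov balls $B_{\alpha,2,\infty}$, $0<\alpha<r$, of large enough radius if and only if
$$\theta\ge\frac{4r}{2r+1}\quad(B=1),\qquad\theta\ge\frac{2r-1}{(2r+1)(B-1)}\quad(B\ge2).$$
The first threshold is also exact under $\tau$-mixing, where $\theta>5$ was previously required. We then find, up to constants, the smallest worst-case probability that the loss exceeds a large multiple of the i.i.d. rate. It is $n^{-\theta/2}$ for symmetric estimators and $n^{-1-\theta}$ for arbitrary ones. Under $\tau$-mixing with $\theta>1$, it is respectively $n^{-\theta/2}$ and $n^{-\theta-1/2+1/(2\alpha+1)}$.

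## 1 Introduction

Let $X_1,\dots,X_n$ be consecutive observations of a stationary process whose marginal law has a density $s$ on $[0,1]$. We want to estimate $s$ in $L^2$ without knowing its smoothness $\alpha$. For independent data, Birgé & Massart [5] showed that a penalized least-squares estimator (PLSE) reaches the minimax rate $n^{-2\alpha/(2\alpha+1)}$.

Suppose now that the mixing coefficients decrease like $k^{-(1+\theta)}$. When $\alpha$ is known, Viennet [22] showed that $\beta$-mixing with any $\theta>0$ preserves this rate. For the PLSE, Comte & Merlevède [8] assumed $\theta>3$. Lerasle [14] obtained, for $\theta>2$, a pathwise oracle inequality that fails with probability at most $n^{-\theta/2}$, up to logarithms. For $\tau$-mixing processes he obtained an inequality in expectation when $\theta>5$, and he left open what happens for smaller $\theta$. The same exponents appear in his work on block-resampling penalties [15]. Further upper bounds under dependence are given in [2, 3, 10]. We know of no published lower bound showing that any of these exponents is needed.

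In [14], the exponents arise from a coupling of blocks of length about $\sqrt n$, so they might be by-products of the proof. We show that the exponent $5$ is one. The exponent $2$ and the probability $n^{-\theta/2}$ have a different cause: the PLSE is a *symmetric* function of the data. No symmetric estimator can improve on them, whereas estimators that use the time order can.

Our main result says how much of the order is needed. If an estimator only records in which of $B$ long time intervals each observation was made, then adaptation over every bounded range of smoothness is possible under $\beta$-mixing exactly when
$$\theta\ge2,\ 1,\ \tfrac12,\ \tfrac13,\ \dots\qquad\text{for }B=1,\ 2,\ 3,\ 4,\ \dots$$
The impossibility holds even though $\theta$ is known. In particular, no fixed number of intervals suffices for all $\theta>0$. For $B=1$ the threshold is the same under $\tau$-mixing, and the PLSE attains it.

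We also determine the order of the smallest worst-case probability that the squared loss exceeds a large multiple of $n^{-2\alpha/(2\alpha+1)}$:

| | symmetric estimators | all estimators |
|---|---|---|
| $\beta$-mixing, $\theta>0$ | $n^{-\theta/2}$ | $n^{-1-\theta}$ |
| $\tau$-mixing, $\theta>1$ | $n^{-\theta/2}$ | $n^{-\theta-1/2+1/(2\alpha+1)}$ |

The main lower bound uses a process with a smooth marginal density that occasionally spends about $\sqrt n$ consecutive steps in a short interval. Once the order is forgotten, such a sample looks like an independent sample from a density with a narrow peak, and an adaptive estimator has to reproduce that peak.

Several ingredients come from earlier work. Turning accuracy at one parameter into a loss at another is the principle of Brown & Low [7]. Liu & Gao [17] studied obstacles to adaptation for independent contaminated data. For bounded real sums, the tail $ny^{-2-\theta}$ behind $n^{-\theta/2}$ comes from the Fuk–Nagaev inequality of Rio [21], and its sharpness was studied by Dedecker, Gouëzel & Merlevède [9]. We need this tail uniformly over resolution levels whose Lipschitz constants are as large as $n$. The median of estimators computed on blocks goes back to Nemirovsky & Yudin [19], and was used for mixing data in [16, 18].

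Section 2 contains the definitions. Sections 3 and 4 state the results for $\beta$-mixing and $\tau$-mixing, and Section 5 gives their minimax consequences. The proofs are in Section 6, and auxiliary lemmas are in Section 7.

## 2 Preliminaries

### 2.1 Notation

The process $(X_i)_{i\in\mathbb Z}$ is strictly stationary with values in $[0,1]$. Its marginal law $P$ has density $s$. We write $\mathcal F_t=\sigma(X_i,i\le t)$, and $P_n$ is the empirical measure. For positive measures of equal mass, $W(\mu,\mu')$ is the optimal transport cost for $|x-y|$. Throughout,
$$a=1+\theta,\qquad u=\frac1{2\alpha+1},\qquad\rho_n=\rho_n(\alpha)=n^{u-1}=n^{-2\alpha/(2\alpha+1)}.$$
The positive constants $L,c$ may depend on all fixed parameters, but not on $n$ or on the process. The constants $C$ depend only on $r$, the wavelet basis and the function $s_0$ of Section 2.3.

### 2.2 Measures of dependence

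**Definitions.** Let $\beta_k$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. Let
$$\tau_k=\sup_{l\ge1}\ \sup_{k\le i_1<\dots<i_l}\frac1l\,\mathbb E\sup_F\big|\mathbb E[F(X_{i_1},\dots,X_{i_l})\mid\mathcal F_0]-\mathbb EF(X_{i_1},\dots,X_{i_l})\big|,$$
where $F$ ranges over the 1-Lipschitz functions for the $\ell^1$ distance. For $\gamma=\beta$ or $\tau$, the process is *$\gamma$-mixing with rate $\theta$* if $\gamma_k\le(1+k)^{-(1+\theta)}$ for all $k\ge1$. Since the values lie in $[0,1]$, we have $\tau_k\le\beta_k$.

**Coupling.** Let $I$ be a finite interval of integers with $\min I\ge t+q$. On an enlarged space, $(X_i)_{i\in I}$ has a copy $(X_i^*)_{i\in I}$ independent of $\mathcal F_t$. It can be chosen to satisfy either one of
$$\mathbb P(\exists i\in I:X_i\ne X_i^*)\le\beta_q,\qquad\mathbb E\sum_{i\in I}|X_i-X_i^*|\le|I|\tau_q.\tag{1}$$
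These results are due to Berbee [4] and to Dedecker & Prieur [11]. For several intervals at mutual distance at least $q$, the copies can be chosen mutually independent, each satisfying (1); see [22, Proposition 5.1] and [14, Section 6].

**An example: bursts.** Fix $p\in(0,1)$, an integer $m$ and a background density $s_1$. Each $t\in\mathbb Z$ is independently a *start* with probability $p$. A start $t$ receives a random length $\ell_t\in\{0,\dots,m\}$ and, independently, a random density $d_t$ from a finite family. These marks are i.i.d., and the start *covers* the times $t,\dots,t+\ell_t-1$.

Given the starts and marks, the $X_i$ are independent. The density of $X_i$ is $d_t$ if $t$ is the latest start covering $i$, and it is $s_1$ if $i$ is not covered.

**Lemma 2.1.** *This process is stationary, with marginal density $f\,\mathbb Ed_t+(1-f)s_1$, where $f=\mathbb P(0\text{ is covered})\le pm$. It is $\beta$-mixing with rate $\theta$ if $2pm^{2+\theta}\le1$. If all the densities involved are within transport distance $w$ of each other, it is $\tau$-mixing with rate $\theta$ if $2wpm^{2+\theta}\le1$.*

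The proof is in Section 7.

### 2.3 Models and Besov balls

Fix $r\ge1$ and an $r$-regular orthonormal multiresolution analysis. Its scaling function $\phi$ and wavelet $\psi$ are assumed Lipschitz and compactly supported, with $\psi$ orthogonal to the polynomials of degree less than $\lceil r\rceil$. As in [14], put $\psi_{0,k}=\sqrt2\phi(2\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge1$.

For $J\ge1$, the space $V_J$ spanned by the $\psi_{j,k}$ with $j<J$ has the orthonormal basis $(2^{J/2}\phi(2^J\cdot-k))_k$. The projection of $s$ on $V_J$ is denoted by $s_J$. Let
$$\|t\|_{\alpha,2,\infty}=\sup_{j\ge0}2^{j\alpha}\Big(\sum_k\langle t,\psi_{j,k}\rangle^2\Big)^{1/2}.$$

Fix a $C^\infty$ density $s_0$ supported in $[0,1]$ with $s_0\ge1$ on $[1/4,3/4]$. A *peak of width* $h\le1$ is a translate $g$ of $h^{-1}s_0(\cdot/h)$. It satisfies
$$\|g\|_2^2=\|s_0\|_2^2/h\ge1/h,\qquad\|g\|_{\alpha,2,\infty}\le Ch^{-1/2-\alpha}\quad(0<\alpha\le r).\tag{2}$$
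Indeed, Bessel's inequality handles the levels with $2^jh\le1$. At any other level, at most $C2^jh$ coefficients are nonzero, and Taylor's formula bounds each by $C2^{-j/2}h^{-1}(2^jh)^{-\lceil r\rceil}$.

We fix $M\ge1+\max(\|s_0\|_2,\|s_0\|_{r,2,\infty})$. Let $\mathcal S(\alpha)$ be the set of densities on $[0,1]$ with $\|s\|_2\le M$ and $\|s\|_{\alpha,2,\infty}\le M$. On this set,
$$\|s-s_J\|_2^2\le L2^{-2J\alpha}.\tag{3}$$
Finally, $\mathcal P_\gamma(\theta,\alpha)$ is the class of processes that are $\gamma$-mixing with rate $\theta$ and have marginal density in $\mathcal S(\alpha)$. It contains the i.i.d. sequences with these densities.

### 2.4 The estimators

**The PLSE.** Let $\hat s_J=\sum_{j<J}\sum_k(P_n\psi_{j,k})\psi_{j,k}$, and let $\mathcal J_n=\{J\ge2:2^J\le c_0n\}$ for a fixed $c_0\in(0,1]$. The wavelet PLSE of [14] is $\tilde s=\hat s_{\hat J}$, where
$$\hat J\in\arg\min_{J\in\mathcal J_n}\{-\|\hat s_J\|_2^2+\operatorname{pen}(J)\},\qquad\operatorname{pen}(J)=KD_J/n.$$
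Here $D_J$ is the dimension of the model. We only use that $2^J\le D_J\le C2^J$.

**Block estimators.** A sequence of estimators is a *$B$-block estimator* if there is $\lambda>0$ with the following property. For all large $n$, there are disjoint deterministic intervals $I_1,\dots,I_B\subset\{1,\dots,n\}$, each of length at least $\lambda n$, such that the estimator depends only on the observations in these intervals and is invariant under permutations within each of them.

Symmetric estimators are the case $B=1$, $I_1=\{1,\dots,n\}$. They include the PLSE, wavelet thresholding, and kernel estimators tuned by Lepski's method or by leave-one-out cross-validation. Cross-validation of symmetric estimators on $B$ consecutive folds of equal size is a $B$-block estimator.

Our constructions use the separated intervals
$$I_b=\{2(b-1)N+1,\dots,(2b-1)N\},\qquad N=\lfloor n/(2B)\rfloor.\tag{4}$$
Let $\hat c_{b,j,k}=N^{-1}\sum_{i\in I_b}\psi_{j,k}(X_i)$. Among $\hat c_{1,j,k},\dots,\hat c_{B,j,k}$, let $\check c_{j,k}$ be the first with *smallest absolute value*. We define $\check s$ as the projection on the ball $\{\|t\|_2\le M\}$ of
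$$\sum_{j:\,2^j\le n}\mathbf 1\Big\{\sum_k\check c_{j,k}^2>\frac{K2^j}n\Big\}\sum_k\check c_{j,k}\psi_{j,k}.\tag{5}$$

## 3 Results for $\beta$-mixing processes

We begin with the lower bound. Its only accuracy assumption concerns independent data.

**Theorem 3.1.** *Let $B\ge1$, $\theta,\lambda,A>0$ and $\alpha\in(0,r)$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\hat s$ be a $B$-block estimator with intervals of length at least $\lambda n$. Assume that, for i.i.d. samples from every $s\in\mathcal S(\alpha)$,*
$$\mathbb P(\|\hat s-s\|_2^2>A\rho_n)\le1/2.\tag{6}$$
*Then there is a process, $\beta$-mixing with rate $\theta$ and with marginal density $s_0$, for which*
$$\mathbb P(\|\hat s-s_0\|_2^2>A\rho_n)\ge c\,n^{-B\theta/2-(B-1)\left(u-\frac{1+\theta}2\right)_+}.$$

**Remark.** The process depends on $n$, as usual in minimax bounds, but its marginal is one fixed $C^\infty$ density.

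The PLSE attains this bound for $B=1$.

**Theorem 3.2.** *Assume that $\|s\|_2\le M$ and that the process is $\beta$-mixing with rate $\theta>0$. There are $K_0,\gamma_1,L$, depending only on $\theta$, $M$ and the basis, with the following properties. Let $\mathcal J_n^*=\{J\in\mathcal J_n:2^J\ge(\log n)^{\gamma_1}\}$, and suppose that this set is nonempty. For all $x\ge K_0$,*
$$\mathbb P\Big(\max_{J\in\mathcal J_n^*}\frac n{2^J}\|\hat s_J-s_J\|_2^2>x\Big)\le\frac L{n^{\theta/2}x^{1+\theta/2}}.\tag{7}$$
*If $K\ge4K_0$ and $\mathcal O_n=\min_{J\in\mathcal J_n^*}\{\|s-s_J\|_2^2+\operatorname{pen}(J)\}$, then*
$$\mathbb P(\|\tilde s-s\|_2^2>4\mathcal O_n)\le Ln^{-\theta/2},\qquad\mathbb E\|\tilde s-s\|_2^2\le4\mathcal O_n+Ln^{-\theta/2}.\tag{8}$$

**Remark.** Compared with [14, Theorem 3.1], the probability has no logarithmic factor and every $\theta>0$ is allowed. That theorem, on the other hand, covers general nested models, has an explicit penalty, and has a leading constant tending to 1.

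With two or more intervals, the estimator (5) requires less mixing.

**Theorem 3.3.** *Let $B\ge2$ and $\theta\ge\frac{2r-1}{(2r+1)(B-1)}$. If $K$ is large enough, depending only on $\theta,M,B$ and the basis, then for every $\alpha\in(0,r)$ and $n\ge2B$,*
$$\sup_{\mathcal P_\beta(\theta,\alpha)}\mathbb E\|\check s-s\|_2^2\le L\rho_n(\alpha).$$

**Remark.** A burst creates a false peak by adding mass. Keeping the smallest coefficient removes this peak unless bursts hit the same place in all $B$ intervals. A median would already be affected by bursts in a majority of them.

## 4 Results for $\tau$-mixing sequences

Since $\tau_k\le\beta_k$, Theorem 3.1 is also a lower bound under $\tau$-mixing. The PLSE still attains it.

**Theorem 4.1.** *Assume that $\|s\|_2\le M$ and that the process is $\tau$-mixing with rate $\theta>1$. Then all the conclusions of Theorem 3.2 hold.*

**Remark.** Theorem 4.1 of [14] requires $\theta>5$ and is not pathwise. By (8), the PLSE with a large enough penalty satisfies a pathwise oracle inequality for $\theta>1$. For $\theta\ge2$, the remainder in expectation is $O(1/n)$, which is negligible compared with $\mathcal O_n$. The density need not be bounded.

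## 5 Minimax results

### 5.1 Thresholds for adaptation

We say that $\hat s$ is *adaptive under $\gamma$-mixing with rate $\theta$* if
$$\limsup_{n\to\infty}\ \rho_n(\alpha)^{-1}\sup_{\mathcal P_\gamma(\theta,\alpha)}\mathbb E\|\hat s-s\|_2^2<\infty\qquad\text{for every }\alpha\in(0,r).$$
The estimator may depend on $\theta$, $r$ and $M$.

**Proposition 5.1.** *Let $\theta>0$.*

1. *Under either $\beta$-mixing or $\tau$-mixing with rate $\theta$, an adaptive 1-block estimator exists if and only if $\theta\ge\frac{4r}{2r+1}$. In that case the PLSE with $K\ge4K_0$ is adaptive.*
2. *Under $\beta$-mixing with rate $\theta$, an adaptive $B$-block estimator with $B\ge2$ exists if and only if $\theta\ge\frac{2r-1}{(2r+1)(B-1)}$.*

**Remark.** As $r\to\infty$, the thresholds increase to $2$ and $1/(B-1)$. Under $\beta$-mixing, the smallest number of intervals that allows adaptation for every $r$ is therefore $1$ if $\theta\ge2$, and $1+\lceil1/\theta\rceil$ if $\theta<2$. Under $\tau$-mixing, the condition in part 2 remains necessary; we make no claim about its sufficiency.

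### 5.2 Optimal confidence levels

Let
$$\pi_{n,\gamma}=\inf_{\hat s}\sup_{\mathcal P_\gamma(\theta,\alpha)}\mathbb P(\|\hat s-s\|_2^2>A\rho_n),$$
and let $\pi_{n,\gamma}^{\rm sym}$ be the same infimum over symmetric estimators. Here the estimators may depend on $\alpha$.

**Proposition 5.2.** *Let $\alpha\in(0,r)$ and let $A$ be a large enough constant, depending on $\alpha,\theta,M$ and the basis. As $n\to\infty$,*
$$\pi_{n,\beta}^{\rm sym}\asymp n^{-\theta/2},\qquad\pi_{n,\beta}\asymp n^{-1-\theta}\qquad(\theta>0),$$
$$\pi_{n,\tau}^{\rm sym}\asymp n^{-\theta/2},\qquad\pi_{n,\tau}\asymp n^{-\theta-\frac12+\frac1{2\alpha+1}}\qquad(\theta>1).$$

**Remark.** Thus [14, Proposition 5.1] is optimal among all symmetric estimators, up to its logarithmic factor. The goal set in [14] is a failure probability $O(n^{-1-\epsilon})$ for some $\epsilon>0$. Under $\beta$-mixing, a symmetric estimator can meet it exactly when $\theta>2$, which is the assumption made there. An estimator that uses the order can meet it for every $\theta>0$.

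## 6 Proofs

### 6.1 Proofs of the minimax results

**Proof of Proposition 5.1.** If $\theta\ge4r/(2r+1)$, then $\theta>1$ and $n^{-\theta/2}\le\rho_n(\alpha)$ for all $\alpha<r$. Taking $2^J\asymp n^u$ in (3) gives $\mathcal O_n\le L\rho_n$ for large $n$. Hence (8) proves sufficiency in part 1. Sufficiency in part 2 is Theorem 3.3.

Conversely, let $\hat s$ be an adaptive $B$-block estimator. By Markov's inequality, (6) holds for each $\alpha\in(0,r)$, with some $A$ and all large $n$. The process given by Theorem 3.1 belongs to $\mathcal P_\beta(\theta,\alpha')\subset\mathcal P_\tau(\theta,\alpha')$ for every $\alpha'<r$. Therefore
$$c\,n^{u-1-B\theta/2-(B-1)(u-a/2)_+}\le\mathbb E\|\hat s-s_0\|_2^2\le L\rho_n(\alpha').$$
Compare the exponents and let $\alpha'\uparrow r$. This gives
$$u-\frac{B\theta}2-(B-1)\Big(u-\frac{1+\theta}2\Big)_+\le\frac1{2r+1}\qquad\text{for all }u\in\Big(\frac1{2r+1},1\Big).$$
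For $B=1$, let $u\uparrow1$. For $B\ge2$ and $\theta<1$, take $u=(1+\theta)/2$. For $B\ge2$ and $\theta\ge1$, the required inequality is automatic. $\square$

**Proof of Proposition 5.2.**

*Symmetric estimators.* The upper bounds follow from (8) and $\mathcal O_n\le L\rho_n$. For the lower bounds, either (6) fails, and the worst-case probability exceeds $1/2$, or Theorem 3.1 applies with $B=\lambda=1$.

*Upper bounds for arbitrary estimators.* Take an odd $B\ge4a/\theta$ and $J$ with $2^J\asymp n^u$. Let $\hat t_b$ be the projection estimator on $V_J$ computed on the interval $I_b$ of (4). Select the $\hat t_b$ for which the median of $(\|\hat t_b-\hat t_{b'}\|_2)_{b'\le B}$ is smallest.

Suppose that a majority of the $\hat t_b$ lie within $\delta$ of $s$. Then the smallest median is at most $2\delta$. Since two majorities intersect, the selected estimator lies within $3\delta$ of $s$.

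Let $\hat t_b^*$ be computed from independent copies of the intervals, given by (1) with $q=N$. By (3) and (7), each $\|\hat t_b^*-s\|_2^2$ exceeds a suitable multiple of $\rho_n$ with probability at most $Ln^{-\theta/2}$. This happens for a majority of the $b$ with probability at most $Ln^{-B\theta/4}\le Ln^{-a}$.

Under $\beta$-mixing, $\hat t_b=\hat t_b^*$ for all $b$ outside an event of probability $B\beta_N\le Ln^{-a}$. Under $\tau$-mixing, since $\phi$ is Lipschitz and compactly supported,
$$\mathbb E\|\hat t_b-\hat t_b^*\|_2\le C2^{3J/2}\tau_N.$$
Hence $\mathbb P(\|\hat t_b-\hat t_b^*\|_2>\sqrt{\rho_n})\le Ln^{u+1/2-a}$. Both upper bounds follow.

*Lower bounds for arbitrary estimators.* For a large constant $x\ge1$, put
$$h=xn^{-u},\quad\varepsilon=x^{(1+\alpha)/2}n^{-1/2},\qquad\text{so that}\qquad\varepsilon h^{-1/2-\alpha}=x^{-\alpha/2},\quad\varepsilon^2/h=x^\alpha\rho_n.\tag{9}$$
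Let $g_+,g_-$ be peaks of width $h$ supported on adjacent intervals of length $h$ in $[0,1]$. Set
$$t_\pm=(1-2\varepsilon)s_0+2\varepsilon g_\pm,\qquad t_0=(t_++t_-)/2.$$
By (2) and (9), for large $x$ and then large $n$, these three densities belong to $\mathcal S(\alpha)$, and $\|t_+-t_0\|_2^2>4A\rho_n$. Their mutual transport distances are at most $w=2\varepsilon h$.

Apply Lemma 2.1 with background $t_0$, lengths $\ell_t=m=2n$, and $d_t$ uniform on $\{t_+,t_-\}$. Take $p=m^{-2-\theta}/2$ in the $\beta$ case and $p=m^{-2-\theta}/(2w)$ in the $\tau$ case. The process has marginal $t_0$ and belongs to $\mathcal P_\gamma(\theta,\alpha)$. In both cases, $np$ tends to zero and has the order claimed for $\pi_{n,\gamma}$.

With probability at least $np/4$, there is exactly one start in $\{2-m,\dots,n\}$, it lies in $\{1-n,\dots,0\}$, and its density is $t_+$. Given this event, the sample is i.i.d. with density $t_+$.

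Now take any estimator. If it fails with probability more than $1/2$ on i.i.d. samples from $t_+$, we are done. Otherwise, under the burst process, it is within $\sqrt{A\rho_n}$ of $t_+$ with probability at least $np/8$. It is then at distance more than $\sqrt{A\rho_n}$ from $t_0$. $\square$

### 6.2 Proof of Theorem 3.1

Take $h,\varepsilon$ as in (9), and set
$$H=\lceil n^{u-a/2}\rceil,\qquad m=\lceil4B\varepsilon n\rceil,\qquad p=c_1n^{-1-\theta/2}.$$
We choose first $x$ large, then $c_1$ small, then $n$ large. Since $Hh\to0$, there are peaks $g_1,\dots,g_H$ of width $h$ with disjoint supports in $[1/4,3/4]$. Let $\bar g$ be their average.

Consider the following marks for the burst process. The density $d_t$ is uniform on $\{g_1,\dots,g_H\}$. To generate the length, draw a *type* $b$ uniformly in $\{1,\dots,B\}$, draw a binomial variable with parameters $(|I_b|,\varepsilon)$, and take its minimum with $m$. This determines the covering probability $f$. As background, take
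$$s_1=\frac{s_0-f\bar g}{1-f}.$$

**Claim 1.** *The function $s_1$ is a density. The process has marginal $s_0$ and is $\beta$-mixing with rate $\theta$.*

*Proof.* We have $m\le5Bx^{(1+\alpha)/2}\sqrt n$, so that
$$f\le pm\le5Bx^{(1+\alpha)/2}c_1n^{-a/2},\qquad\|\bar g\|_\infty\le\frac{\|s_0\|_\infty}{Hh}\le\|s_0\|_\infty n^{a/2}.$$
For small $c_1$, this gives $f\bar g\le\mathbf 1_{[1/4,3/4]}\le s_0$ and $2pm^{2+\theta}\le1$. Now apply Lemma 2.1. $\square$

**Claim 2.** *The densities $t_k=(1-\varepsilon)s_1+\varepsilon g_k$ belong to $\mathcal S(\alpha)$, and $\|t_k-s_0\|_2^2>4A\rho_n$.*

*Proof.* We have
$$t_k-s_0=\varepsilon(g_k-s_0)+\frac{(1-\varepsilon)f}{1-f}(s_0-\bar g),\qquad f=o(\varepsilon).$$
The norms of $\bar g$ are at most the largest corresponding norms of the $g_k$. By (2) and (9), for large $n$,
$$\|t_k-s_0\|_{\alpha,2,\infty}\le Cx^{-\alpha/2},\qquad\|t_k-s_0\|_2^2=(1+o(1))\|s_0\|_2^2\,x^\alpha\rho_n.$$
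It suffices to take $x$ with $Cx^{-\alpha/2}\le1$ and $x^\alpha>8A$. $\square$

**Conclusion of the proof.** Choose $k\le H$ and times $i_1,\dots,i_B$ with $\{i_b,\dots,i_b+m-1\}\subset I_b$. Consider the event that the starts in $\{2-m,\dots,n\}$ are exactly $i_1,\dots,i_B$, and that each $i_b$ has type $b$ and density $g_k$.

These events are disjoint, and there are at least $H(\lambda n/2)^B$ of them. Since $np\to0$, each has probability at least $\frac12(p/(HB))^B$.

Condition on one of them. The intervals are then independent. The interval $I_b$ contains $N_b\wedge m$ independent draws from $g_k$, where $N_b$ is binomial $(|I_b|,\varepsilon)$, and its other observations are independent draws from $s_1$. Up to the order within each interval, an i.i.d. sample from $t_k$ has the same description with $N_b$ in place of $N_b\wedge m$.

By Markov's inequality, $\mathbb P(\max_bN_b>m)\le1/4$. The invariance of $\hat s$ and (6) therefore show that $\|\hat s-t_k\|_2^2\le A\rho_n$ with conditional probability at least $1/4$. By Claim 2, this implies $\|\hat s-s_0\|_2^2>A\rho_n$. Summing over the events,
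$$\mathbb P(\|\hat s-s_0\|_2^2>A\rho_n)\ge\frac H8\Big(\frac{\lambda np}{2HB}\Big)^B\ge c\,n^{-B\theta/2}H^{-(B-1)}.$$
Since $H\le2n^{(u-a/2)_+}$, the theorem follows. $\square$

### 6.3 Proof of Theorems 3.2 and 4.1

We prove both theorems together. Under $\tau$-mixing, a single coupling at distance $\sqrt n$ is too costly at the finest levels. We use the positivity of the empirical measure to control fine levels by coarser ones, and we couple at all dyadic distances.

Let $\chi(x)=(1-|x|)_+$. For $J\ge1$ and a finite signed measure $\nu$ on $[0,1]$, define
$$\Phi_J(x)=\big(\phi(2^Jx-k),\chi(2^Jx-k)\big)_{k\in\mathbb Z},\qquad[\nu]_J=\Big\|\int\Phi_J\,d\nu\Big\|_{\ell^2},\qquad[\nu]_*=\sup_{J\ge1}[\nu]_J.$$
The properties of these seminorms are collected in Lemma 7.3. For an interval $I$ of integers, let
$$S(I)=\sum_{i\in I}(\delta_{X_i}-P),\qquad G(I)=\max_{I'\subset I}[S(I')]_*,$$
where $I'$ ranges over subintervals. Write $S_T$ and $G_T$ when $I=\{1,\dots,T\}$. The function $G$ is monotone and subadditive on adjacent intervals, and $G(I)\le C_0|I|$ for a constant $C_0$. Moreover,
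$$\|\hat s_J-s_J\|_2^2\le2^J[S_n]_J^2/n^2.\tag{10}$$

**Claim 1.** *There is $\eta_0>0$ such that, for all $T,J\ge1$ and all unit vectors $v\in\ell^2$,*
$$\mathbb E[S_T]_J^2\le LT,\qquad\mathbb E\Big\langle v,\int\Phi_J\,dS_T\Big\rangle^2\le LT2^{-\eta_0J},\qquad\mathbb EG_T^2\le LT\log^3(2T).$$

*Proof.* Let $Y_i=\Phi_J(X_i)-\mathbb E\Phi_J(X_i)$, and let $\mu_k$ be the conditional law of $X_k$ given $\mathcal F_0$. Then $\|\mathbb E(Y_k\mid\mathcal F_0)\|=[\mu_k-P]_J$.

By Lemma 7.3(i), the second moment of this variable is at most $C\beta_k$. By Lemma 7.3(iii) with $\mu'=P$ and Kantorovich duality, it is also at most $L\,\mathbb E\big(W(\mu_k,P)^{2/3}\big)\le L\tau_k^{2/3}$. Under the assumptions of either theorem, we thus have
$$\|\mathbb E(Y_k\mid\mathcal F_0)\|_{L^2}\le Lk^{-\kappa}\quad\text{for some }\kappa>1/2.$$
Fix $\kappa'\in(1/2,\kappa\wedge1)$. Lemma 7.2 gives the first inequality.

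The function $F=\langle v,\Phi_J\rangle$ satisfies $\|F\|_\infty\le C$ and $\|F\|_2\le C2^{-J/2}$. Thus $PF^2\le\|F\|_\infty\|F\|_2\|s\|_2\le L2^{-J/2}$, and
$$\|\mathbb E(\langle v,Y_k\rangle\mid\mathcal F_0)\|_{L^2}\le L\min(k^{-\kappa},2^{-J/4})\le Lk^{-\kappa'}2^{-\eta_0J/2},$$
where $\eta_0=(1-\kappa'/\kappa)/2$. Lemma 7.2 gives the second inequality.

Finally, Lemma 7.3(ii) with $J'=\lceil\log_2(2T)\rceil$ gives $\mathbb E[S_T]_*^2\le LT\log(2T)$. The maximum of $[S(I)]_*$ over the dyadic intervals of any one length in $\{1,\dots,T\}$ therefore has second moment at most $LT\log(2T)$. Every subinterval is a disjoint union of dyadic intervals, with at most two of each length. Minkowski's inequality gives the third inequality. $\square$

Put $\omega=0$ in the $\beta$ case and $\omega=3$ in the $\tau$ case. In both cases, $\omega<1+a$.

**Claim 2.** *There is $L_1\ge1$ such that, if $|I|\le4T$, $\min I\ge t+T$, $E\in\mathcal F_t$ and $z>0$, then*
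$$\mathbb P(E\cap\{G(I)>z\})\le\mathbb P(E)\,\mathbb P(G_{4T}>z/L_1)+LT^{-a}(T/z)^\omega.$$

*Proof.* Let $G^*$ be computed from the copy in (1), which is independent of $E$. In the $\beta$ case, $\mathbb P(G(I)\ne G^*)\le T^{-a}$.

In the $\tau$ case, let $U=\sum_{i\in I}|X_i-X_i^*|$. Lemma 7.3(iii), applied to each subinterval, gives $G(I)\le CG^*+LT^{2/3}U^{1/3}$. If $G(I)>z$ and $G^*\le z/(2C)$, then $U\ge cz^3/T^2$. Since $\mathbb EU\le4T^{1-a}$, Markov's inequality concludes. $\square$

**Claim 3.** *For every $\eta>0$, there is $L$ such that $\mathbb P(G_Q>y)\le LQy^{-1-a}$ whenever $y\ge Q^{1/2+\eta}$.*

*Proof.* We adapt the stopping argument of Hoffmann-Jørgensen [13]. Since $G_Q\le C_0Q$, we may assume that $y\le C_0Q$ and that $Q$ is large. Choose $\zeta\in(0,\eta/2]$ with $\omega(1+\zeta)<1+a$.

We first derive a recursion valid for every $y\in[8C_0,C_0Q]$. Put
$$T_i=2^i\lfloor y/(8C_0)\rfloor,\qquad z_i=(1-2^{-\zeta})2^{-i\zeta}y/2,$$
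for the indices $i\ge0$ with $T_i\le Q$. Let $\sigma$ be the first $t$ such that $G_t>y/4$, and let $t_i$ be the first multiple of $T_i$ that is at least $\sigma$.

Suppose that $G_Q>y$. Then $\sigma\le Q$, and
$$G_{\sigma+2T_0-1}\le G_{\sigma-1}+2C_0T_0\le y/2.$$
The rest of $\{1,\dots,Q\}$ is covered by the consecutive intervals $[\sigma+2T_i,\sigma+4T_i)$. Each of them lies in $[t_i+T_i,t_i+4T_i]$. Since $\sum_iz_i\le y/2$, there is an $i$ with
$$G([t_i+T_i,t_i+4T_i])>z_i.$$

For fixed $i$, the events $\{\sigma\le Q,t_i=t\}$ belong to $\mathcal F_t$ and partition $\{G_Q>y/4\}$. There are at most $2Q/T_i$ of them. Applying Claim 2 to each,
$$\mathbb P(G_Q>y)\le\mathbb P(G_Q>y/4)\sum_i\mathbb P(G_{4T_i}>z_i/L_1)+LQ\sum_iT_i^{-1-a}(T_i/z_i)^\omega.$$
By Claim 1, the first sum is at most $LQ^{1+2\zeta}\log^3(2Q)/y^2$. The second is at most $Ly^{-1-a}\sum_i2^{-i(1+a-\omega(1+\zeta))}\le Ly^{-1-a}$.

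Fix an integer $d\ge2a/\eta$. For large $Q$ and $4^{-d}Q^{1/2+\eta}\le y\le C_0Q$, we have obtained
$$\mathbb P(G_Q>y)\le Q^{-\eta/2}\,\mathbb P(G_Q>y/4)+LQy^{-1-a}.$$
For $y\ge Q^{1/2+\eta}$, iterating $d$ times gives $\mathbb P(G_Q>y)\le Q^{-a}+LQy^{-1-a}$. The first term is at most $LQy^{-1-a}$ because $y\le C_0Q$. $\square$

**Claim 4.** *Let $\gamma_1=1/\eta_0$. There is $L_2\ge1$ such that, for $y\ge L_2\sqrt n$,*
$$\mathbb P\Big(\max_{J\in\mathcal J_n^*}[S_n]_J>9y\Big)\le Lny^{-1-a}.$$

*Proof.* We combine truncation with Talagrand's inequality, as in [1, 12]. Choose $\eta\in(0,1/10)$ with $\eta(2+\theta)\le\theta/4$. In the $\tau$ case, require also $a(1/2-5\eta)>1$, which is possible since $a>2$. By Claim 3, we may assume that $y\le n^{1/2+\eta}$, and then that $n$ is large.

Call an event *negligible* if its probability is at most $Lny^{-1-a}$. Events of probability $O(n^{-a})$ are negligible.

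Let $Q=\lfloor n^{1-4\eta}\rfloor$ and $z=n^{1/2-\eta}$, so that $Q^{1/2+\eta}\le z\le y\le Q$. Cut $\{1,\dots,n\}$ into intervals of length $Q$ and a shorter remainder. By Claim 3, the remainder contributes at most $y$ outside a negligible event. It suffices to bound by $4y$ the contribution of the intervals of one parity.

Replace these intervals by independent copies, using (1). In the $\beta$ case, this changes nothing outside an event of probability $nQ^{-1-a}$, which is negligible. In the $\tau$ case, Lemma 7.3(i) shows that every seminorm with $2^J\le n$ changes by at most $Cn\sum_i|X_i-X_i^*|$. This exceeds $y$ with probability at most $Cn^2Q^{-a}/y$, which is negligible because $(Q/y)^a\ge n$.

Let $Z_l$ be the centered counting measures of the copies, and write
$$Z_l=Z_l'+Z_l''-\mathbb EZ_l'',\qquad Z_l''=Z_l\mathbf 1\{[Z_l]_*>z\}.$$
By Claim 3,
$$\sum_l\mathbb P([Z_l]_*>z)\le Lnz^{-1-a}\le Ln^{-\theta/4},\qquad\sum_l\mathbb E[Z_l'']_*\le Lnz^{-a}\le Lz\le y.$$
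Fix an integer $d\ge4a/\theta$. If $\sum_l[Z_l'']_*>y$, then either at least $d$ terms are nonzero or one term exceeds $y/d$. The first event has probability at most $(Ln^{-\theta/4})^d$, by independence. The second is negligible by Claim 3.

The $Z_l'$ are the centered versions of $Z_l\mathbf 1\{[Z_l]_*\le z\}$. They are i.i.d. and satisfy $[Z_l']_J\le2z$. Truncation and centering do not increase the second moments in Claim 1. By Lemma 7.1, for each $J\in\mathcal J_n^*$, with probability at least $1-n^{-1-a}$,
$$\Big[\sum_lZ_l'\Big]_J\le L\Big(\sqrt n+\sqrt{n2^{-\eta_0J}\log n}+z\log n\Big)\le L_2\sqrt n.$$
This defines $L_2$. A union bound over $J$ concludes. $\square$

**Conclusion of the proof.** Claim 4 and (10) give (7), with $K_0=81L_2^2$. Let $\Xi$ be the maximum in (7), and fix $J\in\mathcal J_n^*$. By the definition of $\hat J$,
$$\|\tilde s-s\|_2^2\le\|s-s_J\|_2^2+\operatorname{pen}(J)-\operatorname{pen}(\hat J)+2(P_n-P)(\tilde s-s_J).$$
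Let $J'=J\vee\hat J\in\mathcal J_n^*$. Since $\tilde s-s_J\in V_{J'}$, the last term is at most
$$\tfrac14\|\tilde s-s_J\|_2^2+4\|\hat s_{J'}-s_{J'}\|_2^2\le\tfrac12\|\tilde s-s\|_2^2+\tfrac12\|s-s_J\|_2^2+\operatorname{pen}(J')+4\Xi\mathbf 1\{\Xi>K_0\}.$$
Here we used $K\ge4K_0$ and $2^{J'}\le n$. As $\operatorname{pen}(J')\le\operatorname{pen}(J)+\operatorname{pen}(\hat J)$, we get
$$\|\tilde s-s\|_2^2\le3\|s-s_J\|_2^2+4\operatorname{pen}(J)+8\Xi\mathbf 1\{\Xi>K_0\}.$$
By (7), both $\mathbb P(\Xi>K_0)$ and $\mathbb E(\Xi\mathbf 1\{\Xi>K_0\})$ are at most $Ln^{-\theta/2}$. This proves (8). $\square$

### 6.4 Proof of Theorem 3.3

The loss of $\check s$ is at most $4M^2$, so we may assume that $n$ is large. Replacing the $B$ intervals by independent copies changes the risk by at most $4M^2B\beta_N=O(n^{-a})$. We therefore assume that they are independent. The final projection does not increase the loss, so it suffices to study (5).

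Let $c_j=(P\psi_{j,k})_k$, $\check c_j=(\check c_{j,k})_k$ and $e_{b,j,k}=\hat c_{b,j,k}-P\psi_{j,k}$. Put
$$E_j=\sum_{b,k}e_{b,j,k}^2,\qquad R_j=\sum_k\min_be_{b,j,k}^2,$$
and let $\Delta_j$ be the squared error of (5) at level $j$.

**Claim 1.** *For $2^j\le n$,*
$$\Delta_j\le2E_j+\frac{2K2^j}n,\qquad\Delta_j\le9\|c_j\|^2+9R_j\mathbf 1\Big\{R_j>\frac{K2^j}{4n}\Big\}.$$

*Proof.* We have $\|\check c_j-c_j\|^2\le E_j$. Since $\check c_{j,k}$ has the smallest absolute value, we also have $\|\check c_j\|\le\|c_j\|+\sqrt{R_j}$.

If the level is discarded, then $\Delta_j=\|c_j\|^2\le2E_j+2K2^j/n$, and both bounds hold. If it is kept, then $\Delta_j\le E_j$ and $\Delta_j\le9\max(\|c_j\|^2,R_j)$. When this maximum equals $R_j$, we have $4R_j\ge\|\check c_j\|^2>K2^j/n$. $\square$

**Claim 2.** *Let $s\in\mathcal S(\alpha)$ and $0<\delta\le1/2$. If $0\le g\le2s$ and $\int g\le2\delta$, then*
$$\|g\|_2^2\le L\log(1/\delta)\,\delta^{\min(1,\,2(1-u))}.$$

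*Proof.* For any $J\ge1$,
$$\|g\|_2^2\le2\int gs\le4\delta\|s_J\|_\infty+2\|g\|_2\|s-s_J\|_2.$$
Hence $\|g\|_2^2\le8\delta\|s_J\|_\infty+4\|s-s_J\|_2^2$. Moreover,
$$\|s_J\|_\infty\le CM\sum_{j<J}2^{j(1/2-\alpha)}\le LJ2^{J(1/2-\alpha)_+}.$$
Use (3), taking $2^J\asymp1/\delta$ if $\alpha\ge1/2$ and $2^{J(1/2+\alpha)}\asymp1/\delta$ otherwise. $\square$

**Claim 3.** *If $K$ is large enough, independently of $\alpha$, then*
$$\sum_{j:\,n^u\le2^j\le n}\mathbb E\Big(R_j\mathbf 1\Big\{R_j>\frac{K2^j}{4n}\Big\}\Big)\le L\rho_n.$$

*Proof.* Let $q=\lfloor n^{1/2-\eta}\rfloor$ and $\delta=q^{-a}$, where $\eta>0$ will be small. Cut each $I_b$ into intervals of length $q$ and a remainder, which we leave unchanged. Apply (1) to the odd intervals and to the even intervals, independently for the different $b$. This gives variables $X_i^*$ of law $P$ with $\mathbb P(X_i\ne X_i^*)\le\delta$.

Let $e^*_{b,j,k}$ and $E_j^*$ be computed from these variables, and set
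$$d_{b,j,k}=e_{b,j,k}-e_{b,j,k}^*,\qquad R_j'=\sum_k\min_bd_{b,j,k}^2.$$
Then $R_j\le2E_j^*+2R_j'$.

Apply Lemma 7.1 to each parity class, using Claim 1 of Section 6.3. Outside an event of probability $2Bn^{-2}$, the centered counting measures $S^*(I_b)$ of the copies all satisfy
$$[S^*(I_b)]_{j+1}\le L\Big(\sqrt n+\sqrt{n2^{-\eta_0j}\log n}+q\log n\Big),$$
where $L$ depends on neither $\alpha$ nor $\eta$. For $2^j\ge n^u$, the last two terms are $o(\sqrt n)$. By (10), for large $n$ we then have $E_j^*\le K_12^j/n$, with $K_1\ge1$ independent of $\alpha$ and $\eta$. Since $R_j\le Ln$ always, the exceptional event contributes at most $L/n$ per level.

Take $K\ge16K_1$. Outside the exceptional event, $R_j>K2^j/(4n)$ implies $R_j\le4R_j'$ and $R_j'>2^j/n$. It remains to bound $\mathbb E(R_j'\mathbf 1\{R_j'>2^j/n\})$.

Let $F_b$ be the number of $i\in I_b$ with $X_i\ne X_i^*$. We have $\sum_kd_{b,j,k}^2\le C2^jF_b^2/N^2$. Thus $R_j'>2^j/n$ forces $F_b\ge c\sqrt n$ for *every* $b$. Each of these events has probability at most $L\sqrt n\,\delta$.

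We use the first two intervals to locate the error, and the others only through $F_b$. Since $R_j'\le\sum_k|d_{1,j,k}||d_{2,j,k}|$, independence gives
$$\mathbb E(R_j'\mathbf 1\{R_j'>2^j/n\})\le(L\sqrt n\,\delta)^{B-2}\sum_k\mathbb E|d_{1,j,k}|\,\mathbb E|d_{2,j,k}|.$$
Now $\mathbb E|d_{b,j,k}|\le\int|\psi_{j,k}|g_b$, where $g_b$ is the density of the measure
$$\frac1N\sum_{i\in I_b}\big\{\mathbb P(X_i\in\cdot\,,X_i\ne X_i^*)+\mathbb P(X_i^*\in\cdot\,,X_i\ne X_i^*)\big\}.$$
This function satisfies the assumptions of Claim 2. The supports of the $\psi_{j,k}$ have bounded overlap at each level, so $\sum_k(\int|\psi_{j,k}|g_b)^2\le C\|g_b\|_2^2$. By the Cauchy–Schwarz inequality, the sum in Claim 3 is at most
$$\frac{L\log n}n+L(\log n)^2(\sqrt n\,\delta)^{B-2}\delta^{\min(1,\,2(1-u))}.$$

Consider the limit, as $\eta\to0$, of the exponent of $n$ in the second term. If $\alpha\ge1/2$, this limit is
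$$-\frac12-\frac{(B-1)\theta}2\le-\frac{2r}{2r+1}<u-1.$$
If $\alpha<1/2$, it is at most $-(1+\theta)(1-u)<u-1$. A small enough $\eta$ therefore gives the claim. $\square$

**Conclusion of the proof.** By (10) and Claim 1 of Section 6.3, $\mathbb EE_j\le L2^j/n$. The first bound of Claim 1 shows that the levels with $2^j<n^u$ contribute at most $L\rho_n$. The second bound, Claim 3 and (3) give the same for $n^u\le2^j\le n$. The remaining bias is at most $Ln^{-2\alpha}\le L\rho_n$. $\square$

## 7 Appendix

### 7.1 Proof of Lemma 2.1

Generate $X_i$ by applying the quantile function of its assigned density to $U_i$, where the $U_i$ are i.i.d. uniform and independent of the starts and marks. The construction commutes with the shift, so the process is stationary. The formula for the marginal holds because the $d_t$ are independent of the starts and lengths.

Build $(X_i')_{i\ge1}$ from the same variables, ignoring the starts $t\le0$. This sequence is independent of $\mathcal F_0$. The densities assigned to $X_i$ and $X_i'$ agree for all $i\ge k$, unless there is a start in $\{k-m+1,\dots,0\}$. That event has probability at most $p(m-k)_+$. The triangle inequality for total variation gives $\beta_k\le2p(m-k)_+$.

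The quantile coupling attains the transport distance, so $\mathbb E|X_i-X_i'|\le wp(m-k)_+$ for $i\ge k$. Let $Y,Y'$ be corresponding finite subvectors of the two sequences, and let $F$ be 1-Lipschitz. Then
$$|\mathbb E(F(Y)\mid\mathcal F_0)-\mathbb EF(Y)|\le\mathbb E(\|Y-Y'\|_{\ell^1}\mid\mathcal F_0)+\mathbb E\|Y-Y'\|_{\ell^1}.$$
Thus $\tau_k\le2wp(m-k)_+$. Finally, $(m-k)_+\le m^{2+\theta}(1+k)^{-1-\theta}$. $\square$

### 7.2 Concentration and moment inequalities

The following is a standard consequence of Bousquet's version [6] of Talagrand's inequality.

**Lemma 7.1.** *Let $Z_l$ be finitely many i.i.d. centered vectors in a Euclidean space, with $\|Z_l\|\le b$. Let $\sigma^2=\sup_{\|v\|\le1}\sum_l\mathbb E\langle v,Z_l\rangle^2$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$\Big\|\sum_lZ_l\Big\|\le2\Big(\sum_l\mathbb E\|Z_l\|^2\Big)^{1/2}+\sigma\sqrt{2x}+2bx.$$

The next lemma uses the doubling argument of Peligrad & Utev [20].

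**Lemma 7.2.** *Let $Y_i=F(X_i)$ be centered, with values in a Hilbert space, and let $1/2<\kappa<1$. Assume that $\|Y_1\|_{L^2}\le R$ and $\|\mathbb E(Y_k\mid\mathcal F_0)\|_{L^2}\le Rk^{-\kappa}$ for all $k\ge1$. Then $\sigma_T=\|Y_1+\dots+Y_T\|_{L^2}$ satisfies $\sigma_T\le L_\kappa R\sqrt T$.*

*Proof.* Let $b_T=R\sum_{k\le T}k^{-\kappa}\le L_\kappa RT^{1-\kappa}$. Conditioning on $\mathcal F_T$ gives $\sigma_{2T}^2\le2\sigma_T^2+2\sigma_Tb_T$. Hence
$$\frac{\sigma_{2T}}{\sqrt{2T}}\le\frac{\sigma_T}{\sqrt T}+\frac{b_T}{2\sqrt T}.$$
The last term is summable over the powers of 2, which proves the result for these $T$. The general case follows from the binary expansion of $T$ and the triangle inequality. $\square$

### 7.3 Comparison of resolution levels

**Lemma 7.3.** *Assume that $\|s\|_2\le M$. Let $\nu$ be a finite signed measure, and let $\mu,\mu'$ be positive measures of mass $T$, all on $[0,1]$. For all $J,J'\ge1$:*

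*(i) $[\nu]_J\le C|\nu|([0,1])$ and $[\mu-\mu']_J\le C2^JW(\mu,\mu')$;*

*(ii) $[\mu-TP]_*\le C\max_{J\le J'}[\mu-TP]_J+LT2^{-J'/2}$;*

*(iii) $[\mu-TP]_*\le C[\mu'-TP]_*+LT^{2/3}W(\mu,\mu')^{1/3}$.*

*Proof.* The functions $\phi$ and $\chi$ are Lipschitz and compactly supported. Hence $\|\Phi_J(x)\|\le C$ and $\|\Phi_J(x)-\Phi_J(y)\|\le C2^J|x-y|$, which gives (i).

For a positive measure $\mu$, the quantity $[\mu]_J^2$ is bounded above and below by constant multiples of
$$\sum_k\mu\big([k2^{-J},(k+1)2^{-J})\big)^2.$$
The upper bound follows from the compact supports. The lower bound follows from $\chi\ge0$ and $\chi(x)+\chi(x-1)=1$ on $[0,1]$. This sum is nonincreasing in $J$, so $[\mu]_J\le C[\mu]_{J'}$ for $J\ge J'$. By the Cauchy–Schwarz inequality, $[P]_J\le CM2^{-J/2}$. Thus, for $J\ge J'$,
$$[\mu-TP]_J\le C[\mu]_{J'}+T[P]_J\le C[\mu-TP]_{J'}+LT2^{-J'/2},$$
which proves (ii).

Write $w=W(\mu,\mu')\le T$. If $w=0$, then (iii) is trivial. Otherwise, (i) and (ii) give
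$$[\mu-TP]_*\le C[\mu'-TP]_*+C2^{J'}w+LT2^{-J'/2}.$$
Choose $J'\ge1$ with $2^{J'}\asymp(T/w)^{2/3}$. $\square$
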